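# EXACT STABILITY THRESHOLDS FOR THE COMBINED STEP OF A TWO-SUBPROBLEM SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust region SQP method of Yamashita and Dan combines two directions. One, with weight $\nu$, solves a convex QP problem with a diagonal matrix $D$. The other, with weight $1-\nu$, is the Newton direction on the active set of that problem. We ask when this combination converges without any merit function or trust region, whatever the linear constraints are. We answer for strictly convex QP problems with Hessian $G$ and fixed $D$, in terms of the extreme eigenvalues $\mu\le L$ of $D^{-1}G$. With unit steps and at least two variables, it always converges if and only if $\mu\ge(1-\nu)/(2-\nu)$ and $L<2$. Its exact worst-case linear rate is $\max\{L-1,\,1-\mu,\,(1-\nu)(1-\mu)/\mu\}$ whenever this number is less than one. Sufficiently short constant steps always converge if
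$$(1-\nu)(1-\mu)(L-1)<4\nu\mu L+4\sqrt{\mu L(1-\nu+\nu\mu L)}.$$
If this inequality is strictly reversed, then for every constant step length in $(0,1]$ the iteration cycles on some problem with five variables.

**Keywords:** Quadratic programming, sequential quadratic programming method, active set prediction, semismooth Newton method, cycling

## 1. Introduction

This paper studies an iteration for the problem
$$\begin{array}{ll}\text{minimize}& f(x)=\frac12x^TGx+c^Tx\\ \text{subject to}& g_j(x)=0\ (j\in J_E),\quad g_j(x)\ge0\ (j\in J_I),\end{array}\tag{1.1}$$
where $G\in\Re^{n\times n}$ is symmetric positive definite and the finitely many functions $g_j$ are affine. We assume that the feasible set $X$ is nonempty, and we denote the solution by $x^*$. No constraint qualification or strict complementarity is assumed.

The ordinary sequential quadratic programming (SQP) method solves (1.1) in one step. Yamashita and Dan [15] replace its subproblem by two cheaper ones. A QP problem with a positive diagonal matrix $D$ gives a direction $\Delta x^{SD}$ and predicts the active set. A linear system then gives the Newton direction $\Delta x^N$ on that set. Their trial step [15, Remark 4.3] is
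$$\alpha\,\bigl(\nu\,\Delta x^{SD}+(1-\nu)\,\Delta x^N\bigr),\qquad 0<\alpha\le1,\quad 0\le\nu\le1,\tag{1.2}$$
where $\alpha$ and $\nu$ are selected by means of a penalty function and a trust region. Related two-phase SQP methods are given in [5, 9]. PANOC [13] also mixes a first-order step with a Newton-type step, and selects the weight by a line search.

These safeguards are needed because $D$ may predict a wrong active set. We ask how well $D$ must approximate $G$ for the step (1.2) to be safe by itself, on every polyhedron. Let $\mu$ and $L$ be the extreme eigenvalues of $D^{-1}G$. We obtain two answers.

* For $\alpha=1$ we determine the exact region of convergence, including its boundary, and the exact worst-case linear rate (Theorems 5.1 and 5.2).
* Short steps do not remove the restriction on $D$. All sufficiently small constant $\alpha$ are safe if
$$(1-\nu)(1-\mu)(L-1)<4\nu\mu L+4\sqrt{\mu L(1-\nu+\nu\mu L)},\tag{1.3}$$
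and no constant $\alpha\in(0,1]$ is safe for the whole class of problems if (1.3) is strictly reversed (Theorem 6.1). For the damped Newton iteration, $\nu=0$, the threshold is $(1-\mu)(L-1)=4\sqrt{\mu L}$.

The second threshold can be reached only when $\mu<1<L$. This is the situation for the choice $D=\operatorname{diag}(G)$ used in [15], unless $G$ is diagonal.

Some special cases are known. For $\nu=\alpha=1$ we have the projected gradient method, with exact rate $\max\{L-1,1-\mu\}$ [14]. For $\nu=0$, $\alpha=1$ and the constraints $x\ge0$, we have the primal-dual active set method [7], which may cycle [3]. A Cayley transform turns this case into an absolute value equation, and the norm bound $1/3$ of [2, 6] becomes $1/2<\mu\le L<2$. Thus sufficiency in this open interval for $\nu=0$ is essentially theirs. Norm conditions for general cones are given in [1]. When $L<1$, the forward-backward envelope [10] is a smooth convex merit function for the Newton direction. To our knowledge, the results for $0<\nu<1$, the sharpness for each pair $(G,D)$ at unit steps, and the threshold (1.3) are new.

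Our proofs borrow the multipliers of Zames and Falb [16], as used for optimization methods in [8], and the idea of cycling on roots of unity from [4].

Sections 2 and 3 define the subproblems and the algorithm. Section 4 constructs cycles. Sections 5 and 6 treat unit steps and short steps, respectively, and Section 7 lists the remaining questions.

## 2. Preliminaries

In this section, we fix the notation. The first subproblem at $x_k$ is
$$\text{minimize}\quad \tfrac12\Delta x^TD\Delta x+\nabla f(x_k)^T\Delta x\qquad\text{subject to}\quad x_k+\Delta x\in X.\tag{2.1}$$
Let $\Delta x_k^{SD}$ be its solution. As in [15], let $J_k$ be the set of all constraints which hold with equality at $x_k+\Delta x_k^{SD}$. The second subproblem is
$$\text{minimize}\quad f(x_k+\Delta x)\qquad\text{subject to}\quad g_j(x_k+\Delta x)=0\ (j\in J_k).\tag{2.2}$$
Its unique solution is $\Delta x_k^N$.

Both subproblems are invariant under affine changes of variables if $D$ is transformed in the same way as $G$. In all proofs we therefore take $D=I$ and $G$ diagonal. We put
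$$B=I-G,\qquad \tau=1-\nu,\qquad \|x\|_G=(x^TGx)^{1/2}.$$
For an eigenvalue $\lambda$ of $G$ we write
$$b=1-\lambda,\qquad e=1-\nu b=\tau+\nu\lambda .$$
In convergence proofs we also take $x^*=0$. Then $h(p):=c^Tp$ is nonnegative on $X$.

## 3. Algorithm

We study the following iteration.

**Algorithm CS** (combined step)

**Step 0.** Choose $x_0\in\Re^n$, $D$, $\alpha\in(0,1]$ and $\nu\in[0,1]$. Set $k:=0$.

**Step 1.** Solve (2.1) and (2.2).

**Step 2.** Choose any $\nu_k\in[\nu,1]$ and set $x_{k+1}:=x_k+\alpha\bigl(\nu_k\Delta x_k^{SD}+(1-\nu_k)\Delta x_k^N\bigr)$. Set $k:=k+1$ and go to Step 1. □

The convergence results hold for every choice of $\nu_k$. The counterexamples use $\nu_k\equiv\nu$.

We define
$$\gamma_k=-\Delta x_k^{SD},\quad p_k=x_k-\gamma_k,\quad m_k=\gamma_k-Gx_k=Bx_k-p_k,\quad w_k=(1-\nu_k)(\Delta x_k^N-\Delta x_k^{SD}).$$
Then $x_{k+1}=x_k+\alpha(w_k-\gamma_k)$. The point $p_k$ is the projection of $Bx_k-c$ onto $X$, so $\xi_k:=m_k-c$ is normal to $X$ at $p_k$.

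**Lemma 3.1** *Let $x^*=0$. Then*
$$0\le h(p_k)\le h(p)+m_k^T(p_k-p)\quad(p\in X),\tag{3.1}$$
$$w_k^TGw_k+\tau w_k^TB\gamma_k\le0,\tag{3.2}$$
$$\|\gamma_k\|^2+x_k^TGx_k\le\gamma_k^T(I+G)x_k.\tag{3.3}$$

**Proof:** The normality of $\xi_k$ gives (3.1). Taking $p=0$ gives $m_k^Tp_k\ge0$, which is (3.3).

Let $d=\Delta x_k^N-\Delta x_k^{SD}$. This vector is orthogonal to $\nabla g_j$ for $j\in J_k$. Hence it is orthogonal to $\xi_k$ and to $\nabla f(p_k+d)$. Since
$$\nabla f(p_k+d)+\xi_k=Gd+B\gamma_k,\tag{3.4}$$
we have $d^TGd+d^TB\gamma_k=0$. With $\tau_k=1-\nu_k\le\tau$, the left side of (3.2) equals $\tau_k(\tau_k-\tau)d^TGd\le0$. □

**Lemma 3.2** *If $x_k\to x^*$, then $x_k+\Delta x_k^N=x^*$ for all large $k$.*

**Proof:** We have $p_k\to x^*$ and $\xi_k\to-\nabla f(x^*)$. Suppose that $J_k=J$ infinitely often. Then the constraints in $J$ are active at $x^*$, and the span of their gradients contains $\nabla f(x^*)$. Thus $x^*$ minimizes $f$ subject to $g_j=0$ $(j\in J)$. There are only finitely many sets $J$. □

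## 4. Construction of Cycles

In this section, we reduce the existence of a cycle to three scalar conditions. For an eigenvalue $\lambda$ and complex numbers $x,\gamma,z$, we define
$$\begin{aligned}R&=(1+\lambda)\operatorname{Re}(\bar x\gamma)-|\gamma|^2-\lambda|x|^2,\\ K&=b\operatorname{Im}(\bar x\gamma),\\ S&=e|\gamma|^2+(\lambda+e)\operatorname{Re}(\bar z\bar x\gamma)+\lambda|z|^2|x|^2 .\end{aligned}$$
If $p=x-\gamma$, $m=\gamma-\lambda x$ and $w=\gamma+zx$, then
$$\bar mp=R-iK,\qquad \lambda|w|^2+\tau b\operatorname{Re}(\bar w\gamma)=S.\tag{4.1}$$

**Lemma 4.1** *Let $\nu<1$, let $\zeta\ne1$ be a root of unity, and put $z=(\zeta-1)/\alpha$. Let $R_i,K_i,S_i$ be the values at $x=1$, an eigenvalue $\lambda_i$ and a number $\gamma^{(i)}$. Suppose that some weights $\pi_i\ge0$ satisfy*
$$\sum_i\pi_iR_i>0,\qquad\sum_i\pi_iK_i=0,\qquad\sum_i\pi_iS_i<0,\tag{4.2}$$
*and that one of the following holds:*

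*(a) there is one index $i$, $\zeta=-1$, $\gamma^{(1)}$ is real, and $n\ge2$;*

*(b) there are two indices, $\lambda_1\neq\lambda_2$ are both multiple eigenvalues, and $n\ge5$.*

*Then there are constraints, a vector $c$ and a point $x_0$ for which Algorithm CS generates a nonconstant periodic sequence.*

**Proof:** In case (a) we identify an eigenvector line with $\Re$. In case (b) we identify two eigenvector planes with $\mathbb C^2$. Let $\phi$ be a unit eigenvector orthogonal to this subspace, with eigenvalue $\lambda_0$. We set
$$x_k=(\sqrt{\pi_i}\,\zeta^k)_i+\chi\phi,\qquad \gamma_k=(\sqrt{\pi_i}\,\gamma^{(i)}\zeta^k)_i+\chi\phi,\qquad c=c_0\phi,$$
and $p_k=x_k-\gamma_k$, $w_k=\gamma_k+(x_{k+1}-x_k)/\alpha$, $\xi_k=Bx_k-c-p_k$. By (4.1),
$$w_k^TGw_k+\tau w_k^TB\gamma_k=\sum_i\pi_iS_i+(\tau+\nu\lambda_0)\chi^2 .$$
We choose $\chi>0$ so that this vanishes. The number $\xi_k^Tw_k$ is independent of $k$ and affine in $c_0$ with slope $-\chi$. We choose $c_0$ so that it vanishes too. By (3.4), the point $p_k+w_k/\tau$ then minimizes $f$ on the line $p_k+\Re w_k$.

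From (4.1) and (4.2) we also have
$$\xi_k^T(p_j-p_k)=(\operatorname{Re}\zeta^{j-k}-1)\sum_i\pi_iR_i<0\qquad(\zeta^j\ne\zeta^k).$$
For each $k$ in one period, take a basis $a_{k,1},\dots,a_{k,n-1}$ of $w_k^\perp$ such that $\xi_k$ is a strictly positive combination of it. We take these vectors so close to $\xi_k$ that $a_{k,l}^T(p_j-p_k)<0$ whenever $\zeta^j\ne\zeta^k$. Let $X$ be defined by all the inequalities $a_{k,l}^T(x-p_k)\le0$.

Then $p_k$ is the projection of $Bx_k-c$ onto $X$, and the constraints active at $p_k$ define exactly the line $p_k+\Re w_k$. Hence Algorithm CS maps $x_k$ to $x_k+\alpha(w_k-\gamma_k)=x_{k+1}$. □

**Lemma 4.2** *If $\nu<1$, $n\ge2$ and $\max\{L,\ \nu+\tau/\mu\}>2/\alpha$, then Algorithm CS has a cycle of length two on some problem with the given $G$ and $D$.*

**Proof:** Put $r=2/\alpha$ and $\zeta=-1$. For $x=1$ and real $\gamma$,
$$R=(1-\gamma)(\gamma-\lambda),\qquad K=0,\qquad S=(e\gamma-\lambda r)(\gamma-r).$$
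If $L>r$, take $\lambda=L$ and $\gamma$ slightly larger than $r$, and note that $e<\lambda$. Otherwise take $\lambda=\mu<1$ and $\gamma$ slightly smaller than $1$, and note that $e>\lambda r$. In both cases $R>0>S$, so Lemma 4.1 applies. □

## 5. Global Convergence with Unit Steps

In this section $\alpha=1$, so that $x_{k+1}=p_k+w_k$. We build a Lyapunov function from $h$ and one quadratic form for each eigenvalue.

**Lemma 5.1** *Let $0<\rho\le1$, $0\le\nu\le\rho$, $\nu<1$ and $-\rho\le b\le\rho/(\tau+\rho)$. Put $\beta=b/\rho$ and $\omega=(1+\nu)/(1+\rho)$. For real $p,w,p',w'$, define*
$$T=(p-\beta p'-\beta w')(p-\nu p')+\omega\Bigl[\frac\lambda\tau w^2+\beta w(p'+w'-\rho p)\Bigr].$$
*Then there is a quadratic form $Q$ such that*
$$Q(p,w)\ge\frac\lambda4(p+w)^2,\qquad Q(0,w)\le\frac\lambda\tau w^2,\tag{5.1}$$
$$H:=T-\tfrac12\bigl[Q(p,w)-Q(p',w')\bigr]\ge0.$$
*If $\rho=1$ and $b>-1$, then $H\ge\epsilon\,(p^2+(w+w')^2)$ for some $\epsilon>0$.*

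**Proof:** Put $a=1-\omega=(\rho-\nu)/(1+\rho)$. Then $0\le a\le\min\{\tau,1/2\}$. We will use
$$2\omega(2+\rho-\nu)\ge(1+\omega)^2,\tag{5.2}$$
which is strict if $\nu<\rho$. It follows by multiplying $(1+\nu)(2+\rho-\nu)\ge2+\rho+\nu$ and $2(1+\rho)\ge2+\rho+\nu$.

We substitute $p=u+v$, $p'=u-v$, $w=U+V$ and $w'=U-V$. Then
$$\begin{aligned}T={}&A_1u^2-2a\beta uU+A_2U^2+A_3v^2+A_4V^2\\&+2(1-\nu\beta)uv+2\frac{\omega\lambda}\tau UV+2\beta(\omega-\nu)uV-2\beta(1+\nu)vU,\end{aligned}$$
where
$$A_1=\tau(1-\beta),\quad A_2=\omega\Bigl(\frac\lambda\tau+\beta\Bigr),\quad A_3=(1+\nu)(1+\beta),\quad A_4=\omega\Bigl(\frac\lambda\tau-\beta\Bigr).$$
For $Q=Q_{11}p^2+2Q_{12}pw+Q_{22}w^2$ we have
$$\tfrac12\bigl[Q(p,w)-Q(p',w')\bigr]=2Q_{11}uv+2Q_{12}(uV+vU)+2Q_{22}UV.$$
We distinguish two cases.

Case (i): $\beta\ge0$. From $(1+\rho-\nu)\beta\le1$ we obtain $\lambda\ge\tau\beta$ and
$$A_1\ge\tau(\rho-\nu)\beta,\qquad A_2\ge2\omega\beta,\qquad A_3\ge(2+\rho-\nu)\beta,\qquad A_4\ge0.$$
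Hence $A_1A_2\ge2(1+\nu)\tau a\beta^2\ge2a^2\beta^2$, and $A_2A_3\ge(1+\omega)^2\beta^2$ by (5.2). With $\kappa_1=a\beta/A_2$ we set
$$Q_{11}=1-\nu\beta-\beta(1+\omega)\kappa_1,\qquad Q_{12}=\beta(\omega-\nu),\qquad Q_{22}=\omega\lambda/\tau .$$
Then
$$H=\Bigl(A_1-\frac{a^2\beta^2}{A_2}\Bigr)u^2+A_2(U-\kappa_1u)^2-2\beta(1+\omega)v(U-\kappa_1u)+A_3v^2+A_4V^2\ge0.$$
We have $1-\nu\beta=\lambda+a(1+\rho)\beta$ and $(1+\omega)\kappa_1\le a/\omega\le a(1+\rho)$. Thus $Q_{11}\ge\lambda$. Since $\omega-\nu=\tau-a$ and $\beta\le\lambda/\tau$, we also have $0\le Q_{12}\le\min\{\lambda,Q_{22}\}$.

Case (ii): $\beta=-t$ with $0<t\le1$. Here $\lambda=1+\rho t\ge(1+\rho)t$, so
$$A_1\ge2\tau t,\qquad A_2\ge\omega(\rho+\nu)t/\tau,\qquad A_3\ge0,\qquad A_4\ge\omega(2+\rho-\nu)t/\tau .$$
Hence $A_1A_2\ge at^2\ge2a^2\beta^2$, and $A_1A_4\ge(1+\omega)^2\beta^2$ by (5.2). With $\kappa_2=a\beta/A_1$ we set
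$$Q_{11}=1+\nu t,\qquad Q_{12}=(1+\nu)t,\qquad Q_{22}=\frac1\tau\Bigl(\omega\lambda+\frac{(1-\omega^2)t^2}{1+t}\Bigr).$$
Then
$$H=\Bigl(A_2-\frac{a^2\beta^2}{A_1}\Bigr)U^2+A_1(u-\kappa_2U)^2+2\beta(1+\omega)V(u-\kappa_2U)+A_4V^2+A_3v^2\ge0.$$
Moreover, $Q_{11}\ge1\ge\lambda/2$ and $Q_{12}\le\min\{Q_{11},\omega\lambda\}$. Since $\lambda\ge1$ and $\omega+(1-\omega^2)/2\le1$, we have $Q_{22}\le\lambda/\tau$.

In both cases,
$$0\le Q_{12}\le\min\{Q_{11},Q_{22}\},\qquad Q_{11},Q_{22}\ge\lambda/2,\qquad Q_{22}\le\lambda/\tau.$$
We obtain (5.1) by treating $pw\ge0$ and $pw<0$ separately.

Finally, let $\rho=1$ and $b>-1$. Then $a>0$, $A_3>0$, and (5.2) is strict. The two formulas for $H$ show that it dominates a positive multiple of $u^2+v^2+U^2$. □

**Lemma 5.2** *Let $x^*=0$. Suppose that the assumptions of Lemma 5.1 hold for every eigenvalue of $G$, with common $\rho$ and $\nu$. Then $\|x_k\|_G\le2\tau^{-1/2}\rho^k\|x_0\|_G$. If $\rho=1$ and $L<2$, then $x_k\to0$.*

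**Proof:** We put $p_{-1}=0$ and $w_{-1}=x_0$, so that $x_k=p_{k-1}+w_{k-1}$ for all $k\ge0$. We combine (3.1) for $p=p_{k-1}$ and for $p=0$, with weights $\rho\nu$ and $1-\rho\nu$. Since $\rho\nu\le\rho^2$, this gives
$$h(p_k)-m_k^T(p_k-\rho\nu p_{k-1})\le\rho^2h(p_{k-1}).$$
We add $\omega/\tau$ times (3.2). The result is
$$h(p_k)+\sum T\le\rho^2h(p_{k-1}).$$
Here the sum runs over the coordinates, and $T$ is evaluated at $(p_k,w_k,\rho p_{k-1},\rho w_{k-1})$. Therefore $E_k:=2h(p_{k-1})+\sum Q(p_{k-1},w_{k-1})$ satisfies
$$E_{k+1}+2\sum H\le\rho^2E_k .\tag{5.3}$$
By (5.1), $\|x_k\|_G^2\le4E_k$ and $E_0\le\|x_0\|_G^2/\tau$. This proves the estimate.

Now let $\rho=1$ and $L<2$. By (5.3) and Lemma 5.1, $p_k\to0$ and $w_k+w_{k-1}\to0$. The vectors $w_k$ are bounded because $x_k$ is. With $d$ as in the proof of Lemma 3.1, we have $d^T\nabla f(p_k+d)=0$. Since $w_k=\tau_kd$ with $0\le\tau_k\le1$, it follows that
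$$w_k^TGw_k\le-c^Tw_k-w_k^TGp_k.$$
Adding this inequality for $k$ and $k-1$ gives $w_k\to0$. Hence $x_k\to0$. □

**Theorem 5.1** *Let $\alpha=1$ and*
$$\rho=\max\Bigl\{L-1,\ 1-\mu,\ (1-\nu)\frac{1-\mu}{\mu}\Bigr\}.$$

*(i) If $\rho<1$, then for every problem (1.1) and every $x_0$,*
$$\|x_k-x^*\|_G\le\frac{2\rho^k}{\sqrt{\max\{1-\nu,\,1-\rho\}}}\,\|x_0-x^*\|_G .$$

*(ii) Let $n\ge2$ and $\nu_k\equiv\nu$, and fix $G$, $D$ and $k$. The supremum of $\|x_k-x^*\|_G/\|x_0-x^*\|_G$ over all constraints, $c$ and $x_0\neq x^*$ is at least $\rho^k$.*

**Proof:** (i) Algorithm CS permits us to replace $\nu$ by $\min\{\nu,\rho\}$. Then $\tau$ becomes $\max\{1-\nu,1-\rho\}$, and every eigenvalue satisfies $-\rho\le b\le\rho/(\tau+\rho)$. Thus Lemma 5.2 applies. The case $\rho=0$ follows by taking a limit.

(ii) We have $\rho=\max_\lambda|b|\max\{1,\tau/\lambda\}$. Let $s$ be the coordinate of a maximizing eigenvalue, and let $t$ be another coordinate. The remaining coordinates are unconstrained and start at zero.

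Take $c^Tx=\theta t$ with $\theta>0$, and let $C=\{t\ge s^2/2\}$. The minimizer of $f$ on $C$ is $0$. For $x=(s,t)$ near $0$, the projection of $Bx-c$ onto $C$ is
$$p(x)=\Bigl(\frac{bs}{1+\theta},\,0\Bigr)+O(\|x\|^2).$$
The minimizer of $f$ on the tangent line of $C$ at $p(x)$ is
$$q(x)=-\frac{\theta}{\lambda}\,p(x)+O(\|x\|^2).$$

First, we iterate the map $p$ for $k$ steps from $(s_0,0)$. Let $X$ be a polygon inscribed in $C$ whose vertices include $0$ and the points obtained. Then $x^*=0$, both subproblems return the same vertex, and Algorithm CS reproduces this sequence. As $s_0\to0$, the ratio tends to $(|b|/(1+\theta))^k$. We then let $\theta\to0$.

Second, we iterate the map $\nu p+\tau q$. Let $X$ be the intersection of the half-planes supporting $C$ at $0$ and at the projections obtained. Again $x^*=0$, and Algorithm CS reproduces the sequence. As $s_0\to0$, the ratio tends to $|b(\nu-\tau\theta/\lambda)/(1+\theta)|^k$. We then let $\theta\to\infty$.

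The two limits are $|b|^k$ and $(\tau|b|/\lambda)^k$. □

**Theorem 5.2** *Let $\alpha=1$ and $n\ge2$, and fix $G$, $D$ and $\nu$. Algorithm CS converges to $x^*$ for all constraints, all $c$ and all $x_0$ if and only if*
$$\frac{1-\nu}{2-\nu}\le\mu\qquad\text{and}\qquad L<2.\tag{5.4}$$
*In this case $x_k+\Delta x_k^N=x^*$ for all large $k$.*

**Proof:** Assume (5.4). If its first inequality is strict, Theorem 5.1 applies. Otherwise $\nu<1$, and Lemma 5.2 applies with $\rho=1$. The last assertion is Lemma 3.2.

If $\mu<(1-\nu)/(2-\nu)$, then $\nu+\tau/\mu>2$, and Lemma 4.2 gives a cycle. If $L\ge2$, let $\phi$ be a unit eigenvector for $L$, and take $c=0$ and $X=\{|\phi^Tx|\le1\}$. Both subproblems lead from $\pm\phi$ to $\mp\phi$. □

**Remark 5.1** A Newton weight $1-\nu\le\mu$ does not change the worst-case rate of the projected gradient method. Some multiple of $D$ satisfies (5.4) exactly when $L/\mu<2+2/(1-\nu)$. For $\nu=0$, $0.5$ and $0.9$, these bounds are $4$, $6$ and $22$. □

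## 6. Global Convergence with Short Steps

In this section, we prove that (1.3) is the threshold for short constant steps. We may assume $\mu<1<L$. Indeed, otherwise (1.3) holds, and it still holds after $[\mu,L]$ is enlarged to extend slightly beyond $1$.

We put
$$\Lambda=(1-\mu)(L-1),\qquad\eta=\frac{1-\mu L}\Lambda,\qquad P_1=\frac1\Lambda-\eta,\qquad P(y)=\frac1\Lambda-\nu\eta+\nu\tau y .$$
Then $P_1=\mu L/\Lambda$ and $P(0)=(\tau+\nu\mu L)/\Lambda$, and
$$\frac{(\lambda-\mu)(L-\lambda)}\Lambda=1-(1-\eta)b-\frac{b^2}\Lambda.\tag{6.1}$$
With $P_*=\sqrt{P_1P(0)}$, condition (1.3) reads $\tau<4\nu P_1+4P_*$. We define
$$\Psi(y)=4P_1P(y)-\tau^2y(1-y)=(2P_*-\tau y)^2+\tau y\,(4\nu P_1+4P_*-\tau).$$
Under (1.3), $\Psi$ is positive on $[0,1]$. If (1.3) is strictly reversed, then $\Psi(y_0)<0$ at $y_0=2P_*/\tau<1/2$.

Both halves of the theorem depend on the function
$$N=4\lambda\bigl(e+\sigma(1-y)\bigr)(1+\sigma y)-(1+\lambda)^2\sigma^2y(1-y)-(2-Yb)^2 .$$
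Its expansion in $b$ is
$$N=4\sigma-4(1+\nu+\sigma+\nu\sigma y-Y)\,b+\bigl[4\nu(1+\sigma y)-\sigma^2y(1-y)-Y^2\bigr]b^2.\tag{6.2}$$

**Lemma 6.1** *(i) Under (1.3), there is $\sigma>0$ such that $N>0$ for all $\lambda\in[\mu,L]$ and $y\in[0,1]$, where $Y=1+\nu+\sigma(\eta+\nu y)$.*

*(ii) If $0<y<1$ and $\Psi(y)<0$, then no $\sigma\ge0$ and $Y\in\Re$ give $N\ge0$ at both $\lambda=\mu$ and $\lambda=L$.*

**Proof:** (i) By (6.1) and (6.2), $N=4\sigma(\lambda-\mu)(L-\lambda)/\Lambda-\Gamma b^2$, where
$$\Gamma(\sigma,y)=\sigma^2\bigl[y(1-y)+(\eta+\nu y)^2\bigr]-2\sigma\bigl(P_1+P(y)\bigr)+\tau^2 .$$
Since $\tau(\eta+\nu y)=P(y)-P_1$, the discriminant of $\Gamma$ in $\sigma$ is $4\Psi(y)>0$. Hence $\inf_{\sigma\ge0}\Gamma<0$ for each $y\in[0,1]$.

The continuous function $\Gamma$ is convex in $\sigma$ and concave in $y$, and $[0,1]$ is compact. By the minimax theorem [11], $\inf_\sigma\max_y\Gamma=\max_y\inf_\sigma\Gamma<0$. Thus one $\sigma$ gives $\Gamma<0$ for all $y$, and it is positive because $\Gamma(0,y)\ge0$. Then $N>0$, since $b=0$ only at the interior point $\lambda=1$.

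(ii) Here $\tau>0$. Suppose that such $\sigma$ and $Y$ exist. Choose $\theta\in(\nu,1)$ with $P_1(\theta-\nu)=P(y)(1-\theta)$. Since $1/(1-L)<\theta<1/(1-\mu)$, we can weight $\mu$ and $L$ so that the mean of $1/b$ is $\theta$. By (6.1), the mean of $1/b^2$ is then $(1-\eta)\theta+1/\Lambda$.

We average $N/b^2$ and use $4Y\theta-Y^2\le4\theta^2$. This gives
$$0\le4\sigma\Bigl[\frac1\Lambda-\eta\theta+\nu y(1-\theta)\Bigr]-4(1-\theta)(\theta-\nu)-\sigma^2y(1-y).$$
Therefore the bracket is at least $\sqrt{y(1-y)(1-\theta)(\theta-\nu)}$. On the other hand, it equals
$$\frac{P_1(\theta-\nu)+P(y)(1-\theta)}\tau=\frac2\tau\sqrt{P_1P(y)(1-\theta)(\theta-\nu)} .$$
Hence $\Psi(y)\ge0$, a contradiction. □

For $|\zeta|=1$ we write
$$z=\frac{\zeta-1}\alpha=-r+i\Omega,\qquad W=|z|^2,\qquad y=\frac1{1+W}.$$
Then $r=\alpha W/2$. For real $A$ and $J$, the forms of Section 4 satisfy
$$\begin{aligned}S-AR-JK={}&(e+A)|\gamma|^2+\lambda(A+W)|x|^2-\bigl[A(1+\lambda)+r(\lambda+e)\bigr]\operatorname{Re}(\bar x\gamma)\\&+\bigl[\Omega(\lambda+e)-Jb\bigr]\operatorname{Im}(\bar x\gamma).\end{aligned}\tag{6.3}$$
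We note that $\lambda+e=2-(1+\nu)b$.

Let $\mathcal M$ be the cone of functions $\sum_{j\in\mathbb Z}\kappa_j(1-\zeta^j)$ with summable coefficients $\kappa_j\ge0$.

**Lemma 6.2** *Under (1.3), there are $\alpha_1,\epsilon>0$, depending only on $\mu,L,\nu$, with the following property. For each $\alpha\le\alpha_1$ there is $A+iJ\in\mathcal M$ such that $S-AR-JK\ge\epsilon|\gamma|^2$ for all $\lambda\in[\mu,L]$, $|\zeta|=1$ and $x,\gamma\in\mathbb C$.*

**Proof:** Take $\sigma$ from Lemma 6.1 (i). Below, $C$ denotes constants which depend only on $\mu,L,\nu$.

The cone $\mathcal M$ contains $(1-\zeta^{\mp1})/\alpha=\alpha W/2\pm i\Omega$, and hence $\alpha W$. Let $s>1$ solve $s^2-\alpha s=1$. Then $|1+sz|^2=1+W$, and
$$\psi:=\frac1{1+sz}=\sum_{j\ge1}\frac\alpha s\Bigl(1-\frac\alpha s\Bigr)^{j-1}\zeta^{-j}$$
has nonnegative coefficients with sum one. So $\mathcal M$ contains
$$\frac{1-\psi}s=\Bigl(\sqrt{1+\alpha^2/4}\;W+i\Omega\Bigr)y$$
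and its conjugate. We combine these two with weights $\sigma(1\pm\nu)/2$, and add $\sigma(|\eta|\alpha W/2+i\eta\Omega)+\alpha W$. The result is $A+iJ\in\mathcal M$ with
$$J=\sigma(\eta+\nu y)\Omega,\qquad A=\sigma(1-y)+A',\qquad\alpha W\le A'\le C\alpha W .$$

First we omit the terms containing $A'$ and $r$ from (6.3). What remains is a Hermitian form in $\gamma$ and $\hat x=\sqrt W x$:
$$\begin{aligned}&\bigl(e+\sigma(1-y)\bigr)|\gamma|^2+\lambda(1+\sigma y)|\hat x|^2\\&\quad-(1+\lambda)\sigma\sqrt{y(1-y)}\operatorname{Re}(\bar{\hat x}\gamma)+\frac\Omega{\sqrt W}(2-Yb)\operatorname{Im}(\bar{\hat x}\gamma).\end{aligned}$$
Here $\Omega/\sqrt W$ is read as $0$ if $W=0$. This form is positive definite, because $N>0$ and $\Omega^2\le W$. The parameters $(\lambda,y,\Omega/\sqrt W)$ lie in the compact set $[\mu,L]\times[0,1]\times[-1,1]$. So the form is at least $\epsilon(|\gamma|^2+W|x|^2)$.

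The omitted terms are at least $\alpha W|\gamma|^2-C\alpha W|x||\gamma|\ge-C^2\alpha W|x|^2$. It suffices to take $\alpha_1\le\epsilon/C^2$. □

**Theorem 6.1** *Let $0<\mu\le L$ and $\nu\in[0,1]$.*

*(i) Suppose that (1.3) holds. Then there is $\alpha_0>0$, depending only on $\mu,L,\nu$, such that for every constant $\alpha\in(0,\alpha_0]$, Algorithm CS converges R-linearly to $x^*$ on every problem with $\mu D\preceq G\preceq LD$. The rate and its constant, in the norm given by $D$, depend only on $\alpha,\mu,L,\nu$.*

*(ii) Suppose that (1.3) is strictly reversed. Let $n\ge5$, and let $\mu$ and $L$ be multiple extreme eigenvalues of $D^{-1}G$. Then for every $\alpha\in(0,1]$ there are constraints, $c$ and $x_0$ for which Algorithm CS generates a nonconstant periodic sequence.*

**Proof:** (i) Let $\alpha_0=\min\{1,\alpha_1,2/(1+L)\}$ and $x^*=0$. We fix $k_0$ and modify the sequence by taking $\nu_k=1$ for $k\ge k_0$. For these $k$, (3.3) gives
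$$\|x_{k+1}\|_{I+G}^2\le\|x_k\|_{I+G}^2-2\alpha\,x_k^TGx_k,$$
as in the analysis of projection methods [12]. Hence the modified sequence decays geometrically. By (3.3), so does $\gamma_k$.

We extend $x_k,\gamma_k,p_k,m_k$ by zero to $k<0$, and put $w_k=\gamma_k+(x_{k+1}-x_k)/\alpha$ for all integers $k$. Then (3.1) holds for all $k$. Inequality (3.2) holds except at $k=-1$, where its left side is $x_0^TGx_0/\alpha^2$. Since $0\le h(p_k)\le m_k^Tp_k$ is summable, (3.1) gives
$$\sum_km_k^T(p_k-p_{k+j})\ge\sum_k\bigl(h(p_k)-h(p_{k+j})\bigr)=0\qquad(j\in\mathbb Z).$$

Now we evaluate $R,K,S$ at the coordinates of $\sum_kx_k\zeta^{-k}$ and $\sum_k\gamma_k\zeta^{-k}$. We sum over the coordinates and average over the unit circle, and denote this operation by $\langle\cdot\rangle$. Parseval's identity and (4.1) give
$$\langle S\rangle\le x_0^TGx_0/\alpha^2,\qquad\langle AR+JK\rangle\ge0\quad(A+iJ\in\mathcal M).$$
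By Lemma 6.2, $\epsilon\sum_k\|\gamma_k\|^2\le L\|x_0\|^2/\alpha^2$. By (3.3), $\|x_k\|\le(1+L)\|\gamma_k\|/\mu$.

Letting $k_0\to\infty$, we obtain $\sum_{k\ge0}\|x_k\|^2\le C_\alpha\|x_0\|^2$ for the original sequence, where $C_\alpha>1$ depends only on $\alpha,\mu,L,\nu$. The same estimate holds from every later iterate. Thus the tail sums $\sum_{j\ge k}\|x_j\|^2$ decrease at least by the factor $1-1/C_\alpha$ at each step. This proves (i).

(ii) Here $\tau>0$ and $\mu<1<L$. Put $W_0=1/y_0-1$. We distinguish two cases.

Case (a): $W_0\ge4/\alpha^2$. Since $\Lambda\le L$, we have $y_0\ge2\sqrt{\mu/(\tau L)}$. Hence
$$\max\{L,\tau/\mu\}\ge\sqrt{\tau L/\mu}\ge2/y_0>2/\alpha,$$
and Lemma 4.2 gives a cycle.

Case (b): $W_0<4/\alpha^2$. The values of $W$ at roots of unity are dense in $[0,4/\alpha^2]$. We choose a root of unity $\zeta\ne1$ with $\Psi(y)<0$.

Let $\mathcal C\subset\Re^3$ be the convex hull of the points $(R,K,S)$ with $x=1$, $\lambda\in\{\mu,L\}$ and $\gamma\in\mathbb C$. We claim that $\mathcal C$ meets the convex cone $\{R>0,\ K=0,\ S<0\}$. Otherwise, separation gives a nonzero triple $(A_0,A,J)$ with $A_0,A\ge0$ such that
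$$A_0S-AR-JK\ge0\quad\text{on }\mathcal C.$$
If $A_0=0$, then a real $\gamma$ between $\mu$ and $1$ gives $A=0$, and hence $J=0$. So we may take $A_0=1$.

Minimizing (6.3) over $\gamma$, we obtain for $\lambda=\mu$ and $\lambda=L$
$$\begin{aligned}4\lambda(e+A)(A+W)&\ge\bigl[A(1+\lambda)+r(\lambda+e)\bigr]^2+\bigl[\Omega(\lambda+e)-Jb\bigr]^2\\&\ge A^2(1+\lambda)^2+W\Bigl(\lambda+e-\frac{J\Omega}Wb\Bigr)^2 .\end{aligned}$$
The second inequality uses $Ar\ge0$ and $r^2+\Omega^2=W$. With $\sigma=A/(1-y)$ and $Y=1+\nu+J\Omega/W$, this says that $WN\ge0$ at both eigenvalues. This contradicts Lemma 6.1 (ii), and the claim follows.

As functions of $\gamma$, $R$ is concave, $K$ is linear and $S$ is convex. So we may average the values of $\gamma$ belonging to each eigenvalue. This gives (4.2) with one value for each of $\mu$ and $L$, and Lemma 4.1 (b) completes the proof. □

**Remark 6.1** For $\nu=0$ and $\mu<1<L$, condition (1.3) is equivalent to
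$$\Bigl(\frac{1-\mu}{1+\mu}\Bigr)^2+\Bigl(\frac{L-1}{L+1}\Bigr)^2<1 .$$
With the balanced scaling $\mu L=1$, it says that $L/\mu<17+12\sqrt2\approx34$. For $\nu=0$ the cycles of Lemma 4.1 attract an open set of starting points. Indeed, the active sets are locally constant along the cycle, so a small deviation is multiplied by $1-\alpha$ at each step. □

**Remark 6.2** The cycles also occur for $D=\operatorname{diag}(G)$. Extend the list $\mu,\mu,L,L$ by one or more numbers in $[\mu,L]$ so that its mean is one. Some symmetric matrix with these eigenvalues has unit diagonal, and Theorem 6.1 (ii) applies to it with $D=I$. □

**Remark 6.3** The proofs of Theorems 5.1 (i) and 6.1 (i) use the subproblems only through Lemma 3.1. Hence they remain valid if (2.2) is solved by any number of projected conjugate gradient steps started at $p_k$. Such steps preserve the two orthogonality relations used for (3.2). □

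## 7. Concluding Remarks

We have determined when the combined step of [15] is safe by itself on strictly convex QP problems. With unit steps the exact condition is (5.4). With short constant steps the threshold is (1.3), and beyond it the step length or the weight must depend on more than the spectral bounds. The cycles do not contradict the convergence theorem of [15], whose algorithm selects $\alpha$ and $\nu$ adaptively. They show that this selection cannot be replaced by any fixed short step at a fixed weight. They also show that scaling $D$ until $G\preceq D$ removes the obstruction for short steps.

We have not settled the case of equality in (1.3), nor the exact region for a given $\alpha$ strictly between $0$ and $1$. The corresponding thresholds for nonquadratic objective functions and for matrices $D_k$ which change during the iteration also remain open.

## References

[1] N. F. Armijo, Y. Bello-Cruz and G. Haeser: A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem. Preprint (2024).

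[2] J. Y. Bello Cruz, O. P. Ferreira and L. F. Prudente: On the global convergence of the inexact semi-smooth Newton method for absolute value equation. *Computational Optimization and Applications*, **65**(2016), 93-108.

[3] I. Ben Gharbia and J. Ch. Gilbert: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, **134**(2012), 349-364.

[4] B. Goujaud, A. Taylor and A. Dieuleveut: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).

[5] N. I. M. Gould and D. P. Robinson: A second derivative SQP method: global convergence. *SIAM Journal on Optimization*, **20**(2010), 2023-2048.

[6] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel: Solving piecewise linear systems in abs-normal form. *Linear Algebra and its Applications*, **471**(2015), 500-530.

[7] M. Hintermüller, K. Ito and K. Kunisch: The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, **13**(2002), 865-888.

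[8] L. Lessard, B. Recht and A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, **26**(2016), 57-95.

[9] J. L. Morales, J. Nocedal and Y. Wu: A sequential quadratic programming algorithm with an additional equality constrained phase. *IMA Journal of Numerical Analysis*, **32**(2012), 553-579.

[10] P. Patrinos and A. Bemporad: Proximal Newton methods for convex composite optimization. In *Proceedings of the 52nd IEEE Conference on Decision and Control* (2013), 2358-2363.

[11] M. Sion: On general minimax theorems. *Pacific Journal of Mathematics*, **8**(1958), 171-176.

[12] M. V. Solodov and P. Tseng: Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization*, **34**(1996), 1814-1830.

[13] L. Stella, A. Themelis, P. Sopasakis and P. Patrinos: A simple and efficient algorithm for nonlinear model predictive control. In *Proceedings of the 56th IEEE Conference on Decision and Control* (2017), 1939-1944.

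[14] A. B. Taylor, J. M. Hendrickx and F. Glineur: Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *Journal of Optimization Theory and Applications*, **178**(2018), 455-476.

[15] H. Yamashita and H. Dan: Global convergence of a trust region sequential quadratic programming method. *Journal of the Operations Research Society of Japan*, **48**(2005), 41-56.

[16] G. Zames and P. L. Falb: Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, **6**(1968), 89-108.
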